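\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\LH}{L_2(\mathrm{P}_H)}

\title{A Short Proof of the Convergence Rate of\\
Histogram Transform Ensembles for Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the main theorem of Hang (2019): an average of randomly rotated, stretched and translated histograms estimates a density in $C^{1,\alpha}$ at the uniform rate $(\log n/n)^{(1+\alpha)/(2(1+\alpha)+d)}$, whereas a single histogram is limited to $n^{-1/(2+d)}$. The original proof controls all possible cells at once, by VC dimension, covering numbers and a net argument. We replace these by one application of Jensen's inequality, after which only the binomial counts of a single fixed grid remain. The bandwidth, the ensemble size and the confidence level of the original theorem are retained, and the constants are explicit. As a complement, we show that the supremum over points can be moved inside the expectation over transforms if the ensemble is enlarged by a logarithmic factor, and in general not otherwise.
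\end{abstract}

\section{Introduction}

A histogram is constant on each cell and so cannot follow the slope of a smooth density. Averaging shifted histograms is a classical remedy \citep{scott}. The histogram transform ensembles (HTE) of \citet{lopez} randomize the orientation and the scale of the grid as well as its position.

Given $n$ independent observations from a density $f\in C^{1,\alpha}$ on a cube in $\mathbb{R}^d$, \citet[Theorem 10]{hang} showed that HTE attains the rate
\[
\varepsilon_n:=(\log n/n)^{\frac{1+\alpha}{2(1+\alpha)+d}}
\]
uniformly away from the boundary. His Theorem 11 shows that one histogram does not. Most of the work lies in the estimation error. The event on which the sample is good must not depend on the transforms, and there is a continuum of these. Hang therefore proves a uniform deviation inequality over every cell that any transform can produce.

The theorem, however, measures the error in mean square over the transforms, so the sample only has to be good for them on average. Let $Z_H$ be the largest sampling error among the cells of the grid $H$. Then
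\[
\E_{\rP^n}\cosh\bigl(\lambda\|Z_H\|_{\LH}\bigr)\le \E_{\rP_H}\E_{\rP^n}\cosh(\lambda Z_H).
\]
The norm on the left is a function of the sample alone, as the theorem requires. In the inner expectation on the right the grid is fixed, and the moment generating function of the binomial distribution finishes the job.

Our contributions are the following. \emph{(i)} We prove Hang's ensemble theorem using only Taylor's formula, this moment generating function, and the inequalities of Jensen, Minkowski and Markov. The complete proof is in Sections \ref{sec:pa}--\ref{sec:pm}, together with that of the lower bound for single histograms. \emph{(ii)} Separately, we determine how many transforms are needed when the supremum is taken before the mean square. This shows that the order of the two norms in the theorem cannot be reversed.

Section \ref{sec:method} defines the estimator. Section \ref{sec:results} states the theorems and relates them to earlier work. Section \ref{sec:error} states the two error bounds behind them, Section \ref{sec:proofs} contains all proofs, and Section \ref{sec:conclusion} concludes.

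\section{Methodology}\label{sec:method}

\subsection{Notations}

We write $\mu$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $B_r:=[-r,r]^d$. The distribution $\rP$ is concentrated on $B_r$ and has density $f$, and $M:=\sup f$. The empirical measure of $n$ independent draws from $\rP$ is $\rD$. Integer parts of vectors are taken coordinatewise, and $\lesssim$ denotes inequality up to a factor independent of $n$ and of the ensemble size. All probability spaces are taken complete, so that the suprema below are measurable.

\subsection{Histogram Transforms}

Fix $0<\hl\le\hu$. A histogram transform is a random map
\[
H(x):=RSx+b,
\]
independent of the sample. Here $R$ is a rotation, $S=\mathrm{diag}(s_1,\ldots,s_d)$ with $s_i^{-1}\in[\hl,\hu]$, and $b$ is uniform on $[0,1]^d$ and independent of $(R,S)$. Hang takes $R$ and the $\log s_i$ uniformly distributed; we allow any law of $(R,S)$.

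The cells of $H$ are the sets $H^{-1}(k+[0,1)^d)$, $k\in\mathbb{Z}^d$, and $A_H(x)$ is the cell containing $x$. Each cell $A$ is a translate of $S^{-1}R^\top[0,1)^d$, so
\begin{equation}\label{eq:cell}
\hl^d\le\mu(A)\le\hu^d,\qquad \mathrm{diam}(A)\le\delta:=\sqrt d\,\hu .
\end{equation}
We assume $\delta<r$ throughout and work on
\[
I:=[-r+\delta,\,r-\delta]^d,
\]
which contains the set $B^+_{r,\delta}:=[\delta,r-\delta]^d$ used by Hang. By \eqref{eq:cell}, $A_H(x)\subset B_r$ for all $x\in I$, and at most $m:=\mu(B_r)/\hl^d$ cells of $H$ are contained in $B_r$.

\subsection{Histogram Transform Ensembles for Density Estimation}

Let $H_1,\ldots,H_T$ be independent copies of $H$. We write $\rP_H$ both for the law of $H$ and for their joint law. For $\mathrm{Q}\in\{\rD,\rP\}$ and $x\in I$, put
\[
f_{\mathrm{Q},H}(x):=\frac{\mathrm{Q}(A_H(x))}{\mu(A_H(x))},
\qquad
f_{\mathrm{Q},\rE}(x):=\frac1T\sum_{t=1}^T f_{\mathrm{Q},H_t}(x).
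\]
The single estimator is $f_{\rD,H}$ and the ensemble is $f_{\rD,\rE}$. Hang intersects the cells with $B_r$, which changes nothing on $I$.

\section{Theoretical Results}\label{sec:results}

\subsection{Fundamental Assumptions}

\begin{assumption}\label{as:f}
$f\in C^{1,\alpha}(B_r)$ with $\alpha\in(0,1]$: there is $c_L>0$ such that $\|\nabla f(x)\|\le c_L$ and $\|\nabla f(x)-\nabla f(y)\|\le c_L\|x-y\|^\alpha$ for all $x,y\in B_r$.
\end{assumption}

\begin{assumption}\label{as:h}
$\hl\ge c_0\hu$ for a constant $c_0\in(0,1]$.
\end{assumption}

The first assumption implies $M<\infty$. The second is Hang's requirement that the two widths have the same order. He writes $c_{0,n}$ for the constant, but his bound contains a negative power of it, so his rate also needs it to stay away from zero; see also \citet[Assumption 1]{cui}.

\subsection{Results in the Space $C^{1,\alpha}$}\label{sec:main}

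\subsubsection{Convergence Rates for Ensemble Estimators}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:h} hold, let $n\ge\max\{3,2\mu(B_r)\}$, and choose
\begin{equation}\label{eq:choice}
\hl:=(\log n/n)^{\frac1{2(1+\alpha)+d}},\qquad T\ge\hl^{-2\alpha}.
\end{equation}
Then for every $\tau>0$, with probability $\rP^n$ at least $1-e^{-\tau}$,
\begin{equation}\label{eq:main}
\sup_{x\in I}\,\|f_{\rD,\rE}(x)-f(x)\|_{\LH}
\le\Bigl(M+2+\frac{2dc_L}{c_0^2}+\frac{\tau}{\log n}\Bigr)\varepsilon_n .
\end{equation}
\end{theorem}

Hang's ensemble size $T_n:=\lceil n^{2\alpha/(2(1+\alpha)+d)}\rceil$ satisfies \eqref{eq:choice}, so this contains his Theorem 10. He calls the left side of \eqref{eq:main} the $L_\infty(\mu)$-error ``in the sense of $L_2(\rP_H)$'', and his proof takes the $\rP_H$-expectation at each fixed $x$ \citep[Section 6.2.1]{hang}. Theorem \ref{thm:order} below shows that his statement would be false with the norms in the other order.

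\subsubsection{Lower Bound of Single Estimators}

\begin{theorem}\label{thm:single}
Let Assumptions \ref{as:f} and \ref{as:h} hold, and let $x\in I$ satisfy $0<\underline c_f\le f(x)\le\overline c_f$. If $\hu\le\min\{\underline c_f/(2\sqrt d\,c_L),(4\overline c_f)^{-1/d}\}$, then
\begin{equation}\label{eq:single}
\E_{\rP^n\otimes\rP_H}\bigl(f_{\rD,H}(x)-f(x)\bigr)^2
\ge\frac{\underline c_f}{4n\hu^d}
+\Bigl(\frac{c_0\|\nabla f(x)\|}{\sqrt{12}}\,\hu-c_L\delta^{1+\alpha}\Bigr)_+^2 .
\end{equation}
In particular, for $\hu=n^{-1/(2+d)}$ the root mean square error at $x$ is at least $\frac12\underline c_f^{1/2}n^{-1/(2+d)}$. If $\nabla f(x)\ne0$, it is $\gtrsim n^{-1/(2+d)}$ for large $n$ along every sequence $\hu\to0$.
\end{theorem}

This contains Hang's Theorem 11, whose condition $n>N_0$ implies our condition on $\hu$.

\subsection{A Complement on the Order of the Norms}\label{sec:order}

The next result is not used in the proofs of Theorems \ref{thm:main} and \ref{thm:single}.

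\begin{theorem}\label{thm:order}
In the setting of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If $T\ge\hl^{-2\alpha}\log n$, then with probability $\rP^n$ at least $1-e^{-\tau}$,
\[
\Bigl\|\sup_{I}|f_{\rD,\rE}-f|\Bigr\|_{\LH}\le\Bigl(M+C+\frac\tau{\log n}\Bigr)\varepsilon_n ,
\]
where $C$ depends only on $d,r,c_L,c_0$.
\item[(ii)] Let $d=r=1$, $f(x)=(1+x)/2$ on $[-1,1]$ and $\hu=2\hl$, with $\log s_1$ uniform on $[-\log\hu,-\log\hl]$. There is $c=c(\alpha)>0$ such that for all large $n$ and every $T\ge\hl^{-2\alpha}$, with probability $\rP^n$ at least $1-1/n$,
\[
\Bigl\|\sup_{B^+_{r,\delta}}|f_{\rD,\rE}-f|\Bigr\|_{\LH}\ge c\,\hl\sqrt{\frac{\log n}{T}}-4\varepsilon_n .
\]
\end{enumerate}
\end{theorem}

The bound in (ii) is $O(\varepsilon_n)$ only if $T\gtrsim\hl^{-2\alpha}\log n$, which matches (i). For $T=T_n$ it has order $\varepsilon_n(\log n)^{3/(6+4\alpha)}$.

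\subsection{Comments and Discussions}

The simplification lies in the estimation error. \citet[Sections 4.1.2, 6.1.2 and 6.2.2]{hang} bounds the VC dimension of the class of all cells by a geometric argument and cites a theorem that converts this into covering numbers. He then compares each normalized indicator with a member of a net under three measures, and applies Bernstein's inequality on the net. None of these steps occurs here, and his factor $2^{d+4}$ disappears with them. His intermediate estimate holds simultaneously for all transforms. Ours holds in mean square over them, which is all that the theorem uses.

We know of no other proof of this theorem. Later work on histogram transforms treats regression \citep{hlw} and boosting \citep{cui}, with other losses and slower rates in $C^{1,\alpha}$, and \citet{wen} treat forests with midpoint splits. Uniform bounds for related estimators use VC classes, which also cover data-dependent cells \citep{bps}, or the fact that only finitely many cells can occur \citep{nrt}. One could instead take a union bound over the cells actually drawn. That bound grows with $T$, as \citet{zjb} point out for forests, and its exceptional event depends on the transforms. Our argument has neither drawback.

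The ingredients are classical. Bounding a maximum by a sum of exponentials is the standard proof of the maximal inequality \citep[Section 2.5]{blm}. Averaging an exponential moment over a data-independent distribution before applying Markov's inequality is familiar from PAC-Bayesian analysis \citep{mca}. We claim no new idea for the approximation error. The cancellation of the linear term by shifting goes back to \citet{scott}, and was used for forests by \citet{ag}, \citet{mgs} and \citet{ot}. The expansion \eqref{eq:exp} and the variance of its linear term are in \citet[Section 6.2.1]{hang}; we only read off both of his bounds from them at once.

\section{Error Analysis}\label{sec:error}

We use the decomposition
\begin{equation}\label{eq:dec}
f_{\rD,\rE}-f=(f_{\rP,\rE}-f)+(f_{\rD,\rE}-f_{\rP,\rE}).
\end{equation}
Both propositions below hold for all $n,T\ge1$, without Assumption \ref{as:h}.

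\subsection{Bounds on the Approximation Error}\label{sec:approx}

\begin{proposition}\label{prop:approx}
Under Assumption \ref{as:f}, for every $x\in I$,
\[
\frac{\hl\,\|\nabla f(x)\|}{\sqrt{12T}}-c_L\delta^{1+\alpha}
\le\|f_{\rP,\rE}(x)-f(x)\|_{\LH}
\le\frac{\hu\,\|\nabla f(x)\|}{\sqrt{12T}}+c_L\delta^{1+\alpha}.
\]
\end{proposition}

\subsection{Bounds on the Estimation Error}\label{sec:est}

\begin{proposition}\label{prop:est}
Let $M<\infty$, $\theta\in(0,1]$ and $\tau>0$. With probability $\rP^n$ at least $1-e^{-\tau}$,
\begin{equation}\label{eq:est}
\Bigl\|\sup_{I}|f_{\rD,\rE}-f_{\rP,\rE}|\Bigr\|_{\LH}
\le M\theta+\frac{\tau+\log(2m)}{\theta n\hl^d}.
\end{equation}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:approx}}\label{sec:pa}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $U_H(x):=H(x)-\lfloor H(x)\rfloor$. Given $(R,S)$, this vector is uniform on $[0,1)^d$. The centroid of $A_H(x)$ is $x+S^{-1}R^\top(\frac12-U_H(x))$, where $\frac12$ stands for $(\frac12,\ldots,\frac12)^\top$. Averaging Taylor's estimate $|f(y)-f(x)-\nabla f(x)^\top(y-x)|\le c_L\delta^{1+\alpha}$ over $y\in A_H(x)$ gives
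\begin{equation}\label{eq:exp}
|f_{\rP,H}(x)-f(x)-\ell_H|\le c_L\delta^{1+\alpha},
\qquad
\ell_H:=\bigl(RS^{-1}\nabla f(x)\bigr)^\top\bigl(\tfrac12-U_H(x)\bigr).
\end{equation}
The variable $\ell_H$ has mean zero and variance $\sigma^2=\frac1{12}\E_{\rP_H}\|S^{-1}\nabla f(x)\|^2$. Hence $T^{-1}\sum_t\ell_{H_t}$ has $\LH$-norm $\sigma/\sqrt T$, and it differs from $f_{\rP,\rE}(x)-f(x)$ by at most $c_L\delta^{1+\alpha}$. Since $\hl\|\nabla f(x)\|\le\sqrt{12}\,\sigma\le\hu\|\nabla f(x)\|$, both bounds follow.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:est}}\label{sec:pe}

\begin{proof}[Proof of Proposition \ref{prop:est}]
Put $\xi_A:=(\rD(A)-\rP(A))/\mu(A)$ and $Z_H:=\max_A|\xi_A|$, where $A$ runs over the at most $m$ cells of $H$ contained in $B_r$. On $I$ we have $|f_{\rD,\rE}-f_{\rP,\rE}|\le T^{-1}\sum_tZ_{H_t}$. By Minkowski's inequality it therefore suffices to bound $\|Z_H\|_{\LH}$.

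Let $\lambda:=\theta n\hl^d$. For a fixed cell $A$, put $p:=\rP(A)\le M\mu(A)$ and $u:=\pm\lambda/(n\mu(A))$. Then $|u|\le\theta\le1$, so $e^u-1-u\le u^2$. Since $n\rD(A)$ is binomial,
\begin{equation}\label{eq:mgf}
\E_{\rP^n}e^{\pm\lambda\xi_A}
=\bigl(1+p(e^u-1)\bigr)^ne^{-npu}
\le e^{np(e^u-1-u)}\le e^{npu^2}\le e^{\lambda\theta M}.
\end{equation}
The function $v\mapsto\cosh(\lambda\sqrt v)=\sum_{k\ge0}\lambda^{2k}v^k/(2k)!$ is convex on $[0,\infty)$. Jensen's inequality for $Z_H^2$, followed by Fubini's theorem and \eqref{eq:mgf}, gives
\begin{align*}
\E_{\rP^n}\cosh\bigl(\lambda\|Z_H\|_{\LH}\bigr)
&\le\E_{\rP^n}\E_{\rP_H}\cosh(\lambda Z_H)\\
&\le\E_{\rP_H}\sum_A\E_{\rP^n}\cosh(\lambda\xi_A)
\le m\,e^{\lambda\theta M}.
\end{align*}
By Markov's inequality and $e^z\le2\cosh z$, with probability $\rP^n$ at least $1-e^{-\tau}$ we have $\exp(\lambda\|Z_H\|_{\LH})\le2m\,e^{\lambda\theta M+\tau}$. Taking logarithms and dividing by $\lambda$ yields \eqref{eq:est}.
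\end{proof}

\subsection{Proofs Related to Section \ref{sec:main}}\label{sec:pm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:choice}, $\varepsilon_n=\hl^{1+\alpha}\le1$ and $n\hl^d\varepsilon_n^2=\log n\ge1$. In particular $\hl^{-d}\le n$, so $2m\le n^2$. Proposition \ref{prop:est} with $\theta=\varepsilon_n$ gives, with probability $\rP^n$ at least $1-e^{-\tau}$,
\begin{equation}\label{eq:estrate}
\Bigl\|\sup_{I}|f_{\rD,\rE}-f_{\rP,\rE}|\Bigr\|_{\LH}\le\Bigl(M+2+\frac\tau{\log n}\Bigr)\varepsilon_n .
\end{equation}
Since $\hu\le\hl/c_0$ and $T^{-1/2}\le\hl^\alpha$, Proposition \ref{prop:approx} gives, for every $x\in I$,
\[
\|f_{\rP,\rE}(x)-f(x)\|_{\LH}
\le c_L\bigl(c_0^{-1}+(\sqrt d/c_0)^{1+\alpha}\bigr)\varepsilon_n
\le2dc_Lc_0^{-2}\varepsilon_n .
\]
Adding the two bounds according to \eqref{eq:dec} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
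Let $A:=A_H(x)$ and $p:=\rP(A)$. From $|p/\mu(A)-f(x)|\le c_L\delta\le\underline c_f/2$ we get $p/\mu(A)\ge\underline c_f/2$ and $p\le2\overline c_f\hu^d\le1/2$. Given $H$, the estimator $f_{\rD,H}(x)$ thus has mean $f_{\rP,H}(x)$ and variance
\[
\frac{p(1-p)}{n\mu(A)^2}\ge\frac{\underline c_f}{4n\hu^d}.
\]
Adding the squared bias, averaging over $H$ and using Proposition \ref{prop:approx} with $T=1$ gives \eqref{eq:single}. Its first term alone settles the case $\hu=n^{-1/(2+d)}$. If $\nabla f(x)\ne0$ and $\hu\to0$, its second term is eventually $\gtrsim\hu^2$, and $\max\{(n\hu^d)^{-1},\hu^2\}\ge n^{-2/(2+d)}$.
\end{proof}

\begin{remark}
The same argument gives Hang's $L_\infty$ results in $C^{0,\alpha}$. By convexity, $\cosh(\lambda T^{-1}\sum_tZ_{H_t})$ also has expectation at most $me^{\lambda\theta M}$. So the right side of \eqref{eq:est} bounds $\sup_I|f_{\rD,\rE}-f_{\rP,\rE}|$ itself with probability $\rP^n\otimes\rP_H$ at least $1-e^{-\tau}$. If $f$ is $\alpha$-H\"older with constant $c_L$, the approximation error is at most $c_L\delta^\alpha$. Under Assumption \ref{as:h}, the choices $\hl=(\log n/n)^{1/(2\alpha+d)}$, $\theta=\hl^\alpha$ and $\tau=\log n$ yield the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ of his Theorems 7 and 9, with exceptional probability $1/n$ in place of $T/n$.
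\end{remark}

\subsection{Proofs Related to Section \ref{sec:order}}

Only this subsection uses outside results. Let $W$ be a sum of $N$ independent, identically distributed variables.
\begin{itemize}
\item \emph{Hoeffding's inequality} \citep{hoeffding}. If the summands lie in $[-a,a]$, then $\Pr(W-\E W\ge Nz)\le\exp(-Nz^2/(2a^2))$ for all $z>0$.
\item \emph{The Berry--Esseen theorem} \citep[Section XVI.5]{feller}. If the summands are uniform on $[-\frac12,\frac12]$, then $|\Pr(W\ge z\sqrt{N/12})-(1-\Phi(z))|\le C_1/\sqrt N$ for all $z$. Here $\Phi$ is the standard normal distribution function and $C_1$ is an absolute constant.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Write $h:=\hl$. In both parts \eqref{eq:estrate} controls the estimation error; in (ii) we use it with $M=1$ and $\tau=\log n$. It remains to bound the supremum of $|f_{\rP,\rE}-f|$.

\emph{(i)} Let $g_H:=f_{\rP,H}-f$. On $I$ we have $|g_H|\le c_L\delta$ and, by \eqref{eq:exp}, $|\E_{\rP_H}g_H|\le c_L\delta^{1+\alpha}$. Divide $I$ into $J\lesssim h^{-2d}\le n^2$ cubes of diameter at most $h^2$. Fix one such cube $Q$ and a point $x\in Q$. For $y\in Q$ we have $\|H(y)-H(x)\|\le h$. Thus $Q\subset A_H(x)$ unless a coordinate of $U_H(x)$ is within $h$ of $\{0,1\}$, which has probability at most $2dh$. For either sign, $Y_H:=\sup_Q(\pm g_H)$ therefore satisfies
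\[
\E_{\rP_H}Y_H\le c_L\delta^{1+\alpha}+c_Lh^2+2dh\cdot2c_L\delta\lesssim\varepsilon_n .
\]
By Hoeffding's inequality, $T^{-1}\sum_tY_{H_t}$ exceeds its mean by more than $c_L\delta\sqrt{6\log n/T}\lesssim\varepsilon_n$ with probability at most $n^{-3}$. A union bound over cubes and signs shows that $\sup_I|f_{\rP,\rE}-f|\lesssim\varepsilon_n$ outside an event of probability at most $2Jn^{-3}\lesssim1/n$. That event contributes $\lesssim\delta/\sqrt n\lesssim\varepsilon_n$ to the $\LH$-norm.

\emph{(ii)} Now $H_t(x)=s_tx+b_t$, where $s_t$ has density $1/(s\log2)$ on $[1/(2h),1/h]$. The points $x_k:=2hk$, $1\le k\le K:=\lfloor1/(2h)\rfloor-1$, lie in $B^+_{r,\delta}=[2h,1-2h]$. Put $V_t:=(\frac12-U_{H_t}(x_k))_{k\le K}$. As $f$ is affine, \eqref{eq:exp} has no remainder, and
\[
\bigl(f_{\rP,\rE}(x_k)-f(x_k)\bigr)_{k\le K}=\frac1{2T}\sum_{t=1}^Ts_t^{-1}V_t .
\]

We make the scales uniform by rejection sampling. Given the transforms, keep each index $t$ independently with probability $hs_t$, and let $\mathcal T$ be the set of kept indices. Given the scales and $\mathcal T$, the vectors $V_t$ are independent and centered. The conditional expectation of $\|\sum_ta_tV_t\|_\infty$ is then convex in each $a_t$ and, by Jensen's inequality, smallest at $a_t=0$. So it is nondecreasing in each $a_t\ge0$; this is the usual contraction argument \citep[Chapter 4]{lt}. Since $s_t^{-1}\ge h$, we obtain
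\begin{equation}\label{eq:thin}
\E_{\rP_H}\max_k|f_{\rP,\rE}(x_k)-f(x_k)|\ge\frac h{2T}\,\E\|G\|_\infty,
\qquad G:=\sum_{t\in\mathcal T}V_t .
\end{equation}

Each index is kept with probability $1/(2\log2)>1/2$, and $T\ge h^{-2\alpha}\to\infty$. Hence $N:=|\mathcal T|\ge T/2$ with probability tending to one. Condition on such a set $\mathcal T$. The pairs $(2hs_t,b_t)$, $t\in\mathcal T$, are then independent and uniform on $[1,2]\times[0,1]$. For $k\ne l$, the pair
\[
\bigl(H_t(x_k),\,H_t(x_l)-H_t(x_k)\bigr)=\bigl(2hs_tk+b_t,\;2hs_t(l-k)\bigr)
\]
is uniform modulo $\mathbb{Z}^2$, and hence so is $(H_t(x_k),H_t(x_l))$. The coordinates $G_k$ are therefore pairwise independent, and each is a sum of $N$ independent uniform variables on $[-\frac12,\frac12]$.

Take $z:=\sqrt{\alpha\log(1/h)}$, so that $1-\Phi(z)=h^{\alpha/2+o(1)}$. As $N^{-1/2}\le\sqrt2\,h^\alpha$, the Berry--Esseen theorem shows that the events $\{G_k\ge z\sqrt{N/12}\}$ have a common probability $q=h^{\alpha/2+o(1)}$, uniformly in $N$. In particular $Kq\to\infty$. By pairwise independence and Chebyshev's inequality, one of these events occurs with probability at least $1-1/(Kq)$. Thus $\E\|G\|_\infty\gtrsim\sqrt{T\log n}$ for large $n$. Since the $L_2$-norm dominates the mean, \eqref{eq:thin} completes the proof. Almost surely no $x_k$ lies on a cell boundary, so the bound also holds for the essential supremum.
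\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence rate of histogram transform ensembles follows from two facts. The random translation centers the linear term of the bias. The independence of the transforms from the sample lets the sampling error be computed on one grid at a time. The second step uses nothing about the cells except a lower bound on their volume, so it applies to any data-independent random partition with such a bound. It does not cover the adaptive variant of HTE, whose cells depend on the data and which is also outside Hang's theorem.

\end{document}
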